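# ORDERED LINEAR SMOOTHERS WITHOUT CHAINING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kneip (1994) proved an exponential bound for the excess loss of Mallows' $C_L$ when the candidate matrices form an ordered linear smoother and the errors are i.i.d., centered and sub-Gaussian with known variance. We give a short proof of the complete theorem, with explicit constants. It rests on two averaging identities. The first expresses linear and quadratic forms in the errors as conditional expectations of Gaussian forms. The second expresses sums with ordered weights as averages of ordinary partial sums, to which Doob's inequality applies. Neither chaining nor the Hanson–Wright inequality is needed. Under the same assumptions on the errors, the argument also covers finite unions of ordered linear smoothers.

*AMS subject classifications.* 62G08, 62J07, 60E15.

*Key words and phrases.* Mallows' $C_L$, oracle inequality, coupling, maximal inequality.

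## 1. Introduction

Suppose that we observe

$$Y=\mu+\epsilon, \tag{1.1}$$

where $\mu\in\mathbb R^n$ is unknown. The coordinates of $\epsilon$ are independent with a common distribution $W$, which has mean zero and known variance $\sigma^2$. We assume throughout that

$$B:=E\exp(\beta\epsilon_1^2)<\infty\qquad\text{for some }\beta>0. \tag{1.2}$$

For a symmetric matrix $S$, the loss, the risk and the criterion of Mallows (1973) associated with the estimator $SY$ are

$$
\begin{aligned}
L(S)&=\|\mu-SY\|^2,\\
M(S)&=EL(S)=\|(I-S)\mu\|^2+\sigma^2\operatorname{tr}S^2,\\
C(S)&=\|Y-SY\|^2+2\sigma^2\operatorname{tr}S .
\end{aligned}
$$

Here $\|\cdot\|$ is the Euclidean norm, and the customary factor $1/n$ is omitted. Given a compact family $\mathbf S$ of such matrices, let $\widehat S_\mu$, $S_\mu$ and $\widehat S$ minimize $L$, $M$ and $C$, respectively. Ties may be broken in any way that is nonrandom for $S_\mu$ and measurable for the other two. Only $\widehat S$ can be computed from the data, and one wants to know how much worse it is than the two oracles. If $\sigma=0$, then $L=M=C$ and all the differences considered below vanish, so we take $\sigma>0$.

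Li (1986, 1987) studied this question asymptotically. For ordered linear smoothers, Theorem 1 of Kneip (1994) answers it for every $n$ and $\mu$, by an exponential inequality that adapts to the shape of $M$ near its minimum. Kneip's proof obtains a tail bound for quadratic forms from a moment expansion. It then embeds $\mathbf S$ in a continuous curve and runs a chaining argument along the curve.

The simplest earlier treatment known to us is that of Künzel, Pollard and Yang (2014). They assume normal errors and state their bound in terms of the minimal risk. Their proof uses the embedding, a bound on packing numbers, a stratification and a chaining lemma. For sub-Gaussian errors they point to the inequality of Hanson and Wright (1971), as proved by Rudelson and Vershynin (2013). Related Gaussian results of Golubev (2010) and Bellec and Yang (2020) also rest on chaining.

We prove Kneip's theorem under its original assumptions by taking two averages.

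1. An explicit coupling writes $\epsilon$ and $\epsilon\epsilon^T-\sigma^2I$ as conditional expectations of Gaussian expressions. By Jensen's inequality we may then work with normal errors, which remain independent in the eigenbasis of $\mathbf S$.
2. If $0\le a_i\le b_i$, then $a_i=\int_0^1 b_i1\{a_i>tb_i\}\,dt$. When the vector $a$ runs through an ordered family, the sets $\{i:a_i>tb_i\}$ are nested for each $t$. A maximum over the family is therefore bounded by an average of maxima of partial sums.

The deepest result that we quote is Doob's $L^2$ inequality.

Several ingredients are borrowed. The decomposition into linear and quadratic forms, the weighted form of the uniform bound and the final comparison of minimizers follow Kneip (1994) and Künzel, Pollard and Yang (2014). Comparisons of sub-Gaussian with Gaussian quadratic forms are known, and are usually obtained by decoupling, symmetrization and contraction; see Adamczak, Latała and Meller (2020), who also isolate the diagonal by random signs, as we do. Our coupling splits a density in the manner of Nummelin (1978). Its linear part is an elementary case of the convex order comparison in van Handel (2025). The integral in step 2 is the layer cake formula. It makes literal the remark of Golubev (2010), attributed there to Kneip, that ordered smoothers behave like spectral cut-offs. Another route to Doob-type bounds for such sums is the demimartingale theory of Newman and Wright (1982). What we contribute is the coupling identity for quadratic forms and its use, together with the layer cake formula, to prove the theorem.

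Section 2 recalls the definition of an ordered linear smoother. The main theorem is stated in Section 3 and extended to unions in Section 4. Section 5 contains some closing remarks. The proofs of the theorems are in the Appendix.

## 2. Ordered linear smoothers

For symmetric matrices, $A\le A'$ means that $A'-A$ is positive semidefinite.

**DEFINITION.** A set of symmetric $n\times n$ matrices is an *ordered family* if its elements are positive semidefinite, commute, and are totally ordered by $\le$. An *ordered linear smoother* is a nonempty closed ordered family $\mathbf S$ with $S\le I$ for all $S\in\mathbf S$.

This is Kneip's definition. Examples are projections onto nested subspaces, ridge regression and smoothing splines.

The members of an ordered family have a common orthonormal eigenbasis $u_1,\dots,u_n$. We write

$$A=\sum_{i=1}^n\lambda_i(A)\,u_iu_i^T. \tag{2.1}$$

The eigenvalues $\lambda_i(A)$ are nonnegative, and $A\le A'$ holds exactly when $\lambda_i(A)\le\lambda_i(A')$ for every $i$.

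## 3. Properties of the selected estimator

**3.1. *The function $R$.*** For $S\in\mathbf S$ put

$$\Delta(S)=M(S)-M(S_\mu),\qquad Q(S)=\Big(\|(S-S_\mu)\mu\|^2+\sigma^2\operatorname{tr}\big((S-S_\mu)^2\big)\Big)^{1/2},$$

and for $\eta>0$ define

$$R(\eta)=\inf\big\{r\ge0:\ \eta\,Q(S)^2\le r\,\Delta(S)\text{ for all }S\in\mathbf S\text{ with }Q(S)>r\big\}.$$

In Kneip's notation $M=n\,\mathrm{MASE}_\mu$ and $Q(S)^2=n\,q_\mu(S,S_\mu)^2$, so $R$ is exactly his function $R_{\mu,\mathbf S}$. It is finite because $Q$ is bounded.

We need only one property of $R$: if $r>R(\eta)$, then

$$\frac{Q(S)^2}{r}\le r+\frac{\Delta(S)}{\eta}\qquad\text{for all }S\in\mathbf S. \tag{3.1}$$

This is clear when $Q(S)\le r$. Otherwise, choose $r'<r$ in the set defining $R(\eta)$. Then $Q(S)>r'$, so $\eta Q(S)^2\le r'\Delta(S)\le r\Delta(S)$.

**3.2. *The main result.*** Let $\mathcal E$ be the largest of the five quantities

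$$L(\widehat S)-L(\widehat S_\mu),\quad |L(\widehat S)-L(S_\mu)|,\quad L(S_\mu)-L(\widehat S_\mu),\quad \Delta(\widehat S),\quad \Delta(\widehat S_\mu),$$

and set

$$K=\frac{64B^2}{\beta\sigma},\qquad c=\frac1{640K}.$$

These constants depend only on $W$.

**THEOREM 1.** *Assume* (1.1) *and* (1.2). *For every $n$, every $\mu\in\mathbb R^n$, every ordered linear smoother $\mathbf S$ and every $\eta>0$,*

$$P\big(\mathcal E>\eta R(\eta)\big)\le16\,e^{-c\eta}.$$

After division by $n$, the first quantity in $\mathcal E$ gives part (i) of Kneip's Theorem 1 and the other four give part (ii), with $\widetilde C_W=16$ and $C_W=c$.

## 4. A generalization

The same lemmas apply when several ordered linear smoothers compete. They need not share an eigenbasis.

**THEOREM 2.** *Assume* (1.1) *and* (1.2), *and let $\mathbf S$ be a union of $m$ ordered linear smoothers. For every $n$, every $\mu\in\mathbb R^n$ and every $\eta>0$,*

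$$P\big(\mathcal E>\eta\,M(S_\mu)^{1/2}+\eta^2\big)\le8m\,e^{-c\eta}.$$

Kneip's Theorem 2 follows on replacing $\eta$ by $\eta^2(1+\log m)^2$. Indeed, for $\eta\ge\max(1,1/c)$ the resulting bound is at most $8e^{-c\eta}$, and smaller $\eta$ are covered by enlarging the factor 8 to $8e^{\max(c,1)}$. For $m=1$ we recover, up to constants, the bound stated by Künzel, Pollard and Yang (2014), now for sub-Gaussian errors.

## 5. Conclusions

The two hypotheses of Theorem 1 are used in separate places. Condition (1.2) enters only through the bound on a density in Lemma 1 below. For normal errors that lemma can be skipped, and Lemma 2 alone replaces the embedding, the packing bound and the chaining of the earlier proofs. The ordering of $\mathbf S$ serves to make the level sets in Lemma 2 nested. Of the earlier multiscale arguments there remains one geometric series, at the end of Lemma 3.

The errors need not be identically distributed. The proofs use only that they are independent and centered, have the same variance, and satisfy $E\exp(\beta\epsilon_i^2)\le B$. We have not tried to optimize the constants, and we do not treat Kneip's further results for an estimated variance.

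## APPENDIX

We use the Orlicz norm $\|X\|_\psi=\inf\{s>0:E\exp(|X|/s)\le2\}$. It is monotone in $|X|$ and, by Jensen's inequality, is not increased by conditional expectation. By Markov's inequality, $\|X\|_\psi\le s$ implies $P(|X|>x)\le2e^{-x/s}$. Doob's inequality states that $E\max_{k\le n}X_k^2\le4EX_n^2$ for every nonnegative submartingale $(X_k)$.

Lemmas 1 and 2 are the two averaging steps. Lemma 3 combines them, and Lemma 4 is deterministic.

**LEMMA 1.** *Let $\delta=1/(\sqrt2B)$. On an enlarged probability space there are random vectors $G$ and $G'$, each with distribution $N(0,I)$, such that*

$$\delta\sqrt\beta\,\epsilon=E(G\mid\epsilon), \tag{A.1}$$

$$\delta^2\beta\,(\epsilon\epsilon^T-\sigma^2I)=E\big(GG^T-I-(1-\delta)(G'G'^T-I)\mid\epsilon\big). \tag{A.2}$$

**PROOF.** Put $\xi=\sqrt\beta\,\epsilon$. Let $z_1,\dots,z_n$ be i.i.d. $N(0,1/2)$, independent of $\epsilon$, and let $\varphi$ be the standard normal density. Since $(y-x)^2\ge y^2/2-x^2$, the density $f$ of $\xi_i+z_i$ satisfies

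$$f(y)=\pi^{-1/2}Ee^{-(y-\xi_i)^2}\le\pi^{-1/2}Be^{-y^2/2}=\varphi(y)/\delta .$$

As $\delta<1$, it follows that $\varphi=\delta f+(1-\delta)h$ for some probability density $h$. For each $i$, toss a coin. With probability $\delta$ set $G_i=\xi_i+z_i$, and otherwise draw $G_i$ from $h$. All tosses and draws are independent of each other and of $(\epsilon,z)$. Then $G\sim N(0,I)$, and the $G_i$ are also independent given $\epsilon$.

By construction, $E(G_i\mid\epsilon)-\delta\xi_i$ and $E(G_i^2\mid\epsilon)-\delta\xi_i^2$ are constants. Taking expectations identifies them:

$$E(G_i\mid\epsilon)=\delta\xi_i,\qquad E(G_i^2-1\mid\epsilon)=\delta(\xi_i^2-\beta\sigma^2).$$

This proves (A.1).

Now multiply the coordinates of $G$ by independent fair signs, independent of everything else, and call the result $G'$. Then $G'\sim N(0,I)$. For $i\ne j$ we have $E(G_iG_j\mid\epsilon)=\delta^2\xi_i\xi_j$ and $E(G_i'G_j'\mid\epsilon)=0$, which gives (A.2) off the diagonal. On the diagonal $G_i'^2=G_i^2$, so the right side of (A.2) equals $\delta E(G_i^2-1\mid\epsilon)=\delta^2(\xi_i^2-\beta\sigma^2)$. □

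**LEMMA 2.** *Let $g_1,\dots,g_n$ be i.i.d. $N(0,1)$, and let either $\zeta_i=g_i$ for all $i$ or $\zeta_i=g_i^2-1$ for all $i$. Let $T\subset[0,\infty)^n$ be finite and totally ordered in the coordinatewise order, with largest element $b$. Then*

$$\Big\|\max_{a\in T}\Big|\sum_ia_i\zeta_i\Big|\,\Big\|_\psi\le16\|b\|.$$

**PROOF.** By homogeneity we may take $\|b\|=1$. In both cases $Ee^{s\zeta_i}\le e^{2s^2}$ for $|s|\le1/4$, because $\log Ee^{sg_i}=s^2/2$ and

$$\log Ee^{s(g_i^2-1)}=\sum_{k\ge2}\frac{(2s)^k}{2k}\le\frac{s^2}{1-2|s|}.$$

From $a_i=\int_0^1b_i1\{a_i>tb_i\}\,dt$ we obtain

$$\max_{a\in T}\Big|\sum_ia_i\zeta_i\Big|\le\int_0^1F_t\,dt,\qquad F_t=\max_{a\in T}\Big|\sum_{i:\,a_i>tb_i}b_i\zeta_i\Big|. \tag{A.3}$$

Fix $t$. The sets $\{i:a_i>tb_i\}$, $a\in T$, are nested and nonrandom, so we can renumber the coordinates to make all of them initial segments. Then $F_t\le\max_{k\le n}|X_k|$, where $X_k=\sum_{i\le k}b_i\zeta_i$ is a martingale. Doob's inequality for the two submartingales $e^{\pm X_k/8}$ gives

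$$Ee^{F_t/4}\le4Ee^{X_n/4}+4Ee^{-X_n/4}\le8e^{1/8}<16 .$$

Hence $Ee^{F_t/16}\le16^{1/4}=2$ for every $t$. Jensen's inequality for the integral in (A.3) completes the proof. □

For a symmetric matrix $A$, define two forms and their sizes by

$$
\begin{aligned}
U(A)&=\mu^TA\epsilon, & \nu_U(A)&=\|A\mu\|,\\
V(A)&=\epsilon^TA\epsilon-\sigma^2\operatorname{tr}A,\qquad & \nu_V(A)&=\sigma(\operatorname{tr}A^2)^{1/2}.
\end{aligned}
$$

**LEMMA 3.** *Let $\mathcal A$ be an ordered family, and let $(Z,\nu)$ be either $(U,\nu_U)$ or $(V,\nu_V)$. For all $r,x>0$,*

$$P\Big(|Z(A)|>x\Big(r+\frac{\nu(A)^2}r\Big)\text{ for some }A\in\mathcal A\Big)\le2e^{-x/(8K)}.$$

**PROOF.** Both sides of the strict inequality are continuous in $A$, and $\mathcal A$ has a countable dense subset. It is therefore enough to treat finite $\mathcal A$.

Choose the signs of the eigenvectors in (2.1) so that $u_i^T\mu\ge0$. If $G\sim N(0,I)$, then the variables $g_i=u_i^TG$ are i.i.d. $N(0,1)$, and

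$$\mu^TAG=\sum_i\lambda_i(A)(u_i^T\mu)\,g_i,\qquad G^TAG-\operatorname{tr}A=\sum_i\lambda_i(A)(g_i^2-1).$$

In each sum the coefficient vectors are nonnegative and totally ordered. Their lengths are $\nu_U(A)$ and $\nu_V(A)/\sigma$, respectively. So Lemma 2 applies to both sums, and equally with $G'$ in place of $G$. Lemma 1 gives

$$
\begin{aligned}
\delta\sqrt\beta\,U(A)&=E(\mu^TAG\mid\epsilon),\\
\delta^2\beta\,V(A)&=E\big(G^TAG-\operatorname{tr}A-(1-\delta)(G'^TAG'-\operatorname{tr}A)\mid\epsilon\big).
\end{aligned}
$$

Moving the absolute value and the maximum inside the conditional expectations, we conclude that

$$\Big\|\max_{A\in\mathcal A}|Z(A)|\Big\|_\psi\le K\max_{A\in\mathcal A}\nu(A). \tag{A.4}$$

Here the constant obtained for $V$ is $32/(\delta^2\beta\sigma)=K$. The constant for $U$ is $16/(\delta\sqrt\beta)$, which is smaller because $\beta\sigma^2\le B$ and $B\ge1$.

For $j\ge0$ let $H_j=\max\{|Z(A)|:A\in\mathcal A,\ \nu(A)\le2^jr\}$, with $\max\emptyset=0$. Applying (A.4) to this subfamily gives $\|H_j\|_\psi\le2^jrK$. If $j\ge0$ is the least integer with $\nu(A)\le2^jr$, then $r+\nu(A)^2/r\ge4^{j-1}r$. Hence

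$$\Big\|\max_{A\in\mathcal A}\frac{|Z(A)|}{r+\nu(A)^2/r}\Big\|_\psi\le\sum_{j\ge0}\frac{\|H_j\|_\psi}{4^{j-1}r}\le8K ,$$

and Markov's inequality gives the assertion. □

The random parts of $L$ and $C$ are built from the four processes

$$Z_1(S)=V(S),\quad Z_2(S)=V(S^2),\quad Z_3(S)=U(I-S),\quad Z_4(S)=U\big((I-S)^2\big).$$

Indeed, expanding the squares shows that

$$L=M+Z_2-2Z_3+2Z_4,\qquad C=M+\|\epsilon\|^2-2Z_1+Z_2+2Z_4. \tag{A.5}$$

**LEMMA 4.** *Let $\mathbf S$ be any compact family of symmetric matrices, and let $d>0$. Then $\mathcal E\le d$ whenever*

$$|Z_k(S)-Z_k(S_\mu)|\le\frac{d+\Delta(S)}{20}\qquad\text{for all }S\in\mathbf S\text{ and }k=1,\dots,4. \tag{A.6}$$

**PROOF.** By (A.5), for both $\Phi=L$ and $\Phi=C$,

$$|\Phi(S)-\Phi(S_\mu)-\Delta(S)|\le\frac{d+\Delta(S)}4\qquad\text{for all }S\in\mathbf S. \tag{A.7}$$

If $S$ minimizes $\Phi$, then $\Phi(S)-\Phi(S_\mu)\le0$. So (A.7) gives $\Delta(S)\le(d+\Delta(S))/4$, that is, $\Delta(S)\le d/3$. This holds for $S=\widehat S$ and for $S=\widehat S_\mu$. For these two matrices, (A.7) with $\Phi=L$ now yields

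$$-d/3\le L(S)-L(S_\mu)\le2d/3 .$$

All five quantities in $\mathcal E$ are therefore at most $d$. □

**PROOF OF THEOREM 1.** Fix $r>R(\eta)$ and put $x=\eta/80$. Since $U$ and $V$ are linear in $A$, each difference $Z_k(S)-Z_k(S_\mu)$ is $U$ or $V$ evaluated at

$$A=p(S)-p(S_\mu),$$

where $p(\lambda)$ is one of $\lambda$, $\lambda^2$, $1-\lambda$ and $(1-\lambda)^2$. These four functions are monotone and 2-Lipschitz on $[0,1]$, and $0\le\lambda_i(S)\le1$.

By the Lipschitz property, $\nu_U(A)$ and $\nu_V(A)$ are at most $2Q(S)$. By monotonicity, as $S$ runs through either $\{S\in\mathbf S:S\ge S_\mu\}$ or $\{S\in\mathbf S:S\le S_\mu\}$, the matrices $A$ form an ordered family or the negative of one. A change of sign affects neither $|Z|$ nor $\nu$.

Apply Lemma 3 to these eight families, with $2r$ in place of $r$, and then use (3.1). Outside an event of probability at most $16e^{-x/(8K)}=16e^{-c\eta}$, we have for all $k$ and $S$

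$$|Z_k(S)-Z_k(S_\mu)|\le2x\Big(r+\frac{Q(S)^2}r\Big)\le4x\Big(r+\frac{\Delta(S)}\eta\Big)=\frac{\eta r+\Delta(S)}{20}.$$

Lemma 4 gives $P(\mathcal E>\eta r)\le16e^{-c\eta}$. Now let $r\downarrow R(\eta)$. □

**PROOF OF THEOREM 2.** Put $r=\eta+M(S_\mu)^{1/2}$ and $x=\eta/80$. As $S$ runs through one of the $m$ smoothers, each of $S$, $S^2$, $I-S$ and $(I-S)^2$ runs through an ordered family. Since $0\le S\le I$, the sizes $\nu_V(S)$, $\nu_V(S^2)$, $\nu_U(I-S)$ and $\nu_U((I-S)^2)$ are all at most $M(S)^{1/2}$.

Apply Lemma 3 to these $4m$ families. Outside an event of probability at most $8me^{-c\eta}$, we have $|Z_k(S)|\le x(r+M(S)/r)$ for all $k$ and all $S\in\mathbf S$. Because $M(S_\mu)\le r^2$ and $\eta\le r$, this implies

$$|Z_k(S)-Z_k(S_\mu)|\le x\Big(2r+\frac{2M(S_\mu)+\Delta(S)}r\Big)\le4x\Big(r+\frac{\Delta(S)}\eta\Big)=\frac{\eta r+\Delta(S)}{20}.$$

Lemma 4 gives $\mathcal E\le\eta r=\eta M(S_\mu)^{1/2}+\eta^2$. □
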